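# Data Debugging is NP-hard Unless Deleting is as Good as Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Data debugging asks whether a wrong prediction can be repaired by retraining on part of the training data. Guo, Chen, Fu and Miao showed that, for a one-dimensional linear classifier trained by one epoch of SGD with a hinge-like loss, the problem jumps from linear time to NP-hard when the interception $\beta$ becomes negative. We ask which property of a loss causes such a jump, and answer the question for all convex, nonincreasing, calibrated losses under mild regularity assumptions. The deciding property is whether deleting samples can repair every prediction that can be repaired by giving them weights in $[0,1]$.

(1) In dimension one, we characterize the losses with this property explicitly. For these losses, including the logistic and exponential losses, debugging takes linear time.

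(2) In every higher dimension, the property holds exactly when the negative derivative of the loss is convex. Each reweighted model is then an average of at most $d+1$ models trained on subsets, which can be found in polynomial time.

(3) In all remaining cases, debugging is NP-hard even when successful weights are supplied.

For example, the softplus loss with temperature $\tau$ is easy in dimension one if $\beta\ge-2\tau$, and NP-hard otherwise.

## 1 Introduction

When a classifier makes a mistake, one possible repair is to delete some training samples and train again [4]. Guo, Chen, Fu and Miao [3] studied the complexity of deciding whether such a repair exists for a linear classifier trained by stochastic gradient descent (SGD). They called this problem Debuggable-Lin.

One of their findings concerns a model with a single parameter. For one epoch with the hinge-like loss $\max\{0,\beta-m\}$, where $m$ is the margin, the problem takes linear time if $\beta\ge0$ and is NP-hard if $\beta<0$. Their algorithm, GTA, keeps exactly the "good" samples, which are those that push the parameter toward the desired prediction.

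There are two plausible explanations of this jump. The hard losses are not classification-calibrated, so the hardness might disappear for calibrated losses. Alternatively, the problem might be easy exactly when keeping the good samples is optimal. This raises the following question.

**Problem 1.1.** For which losses is one-dimensional data debugging tractable, and what separates them from the others?

Both explanations turn out to be wrong. Some smooth, strictly convex, calibrated losses are hard. The exponential loss is easy, although a repair may have to keep a bad sample.

The correct explanation comes from a second question. Methods such as influence functions [6] and learned example weights [9] work with continuous sample weights, whereas a debugger must keep or delete each sample.

**Problem 1.2.** For which losses can every repair by weights in $[0,1]$ be replaced by a repair by deletion?

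When this is always possible, we say that *deletion is complete*. We solve both problems for all *regular* losses (Section 2), in the one-epoch setting of [3, Section 4]. Our contributions are as follows.

- **Dimension one.** Deletion is complete exactly when two explicit conditions on the loss hold. In that case, tracking two iterates solves Debuggable-Lin in linear time. Otherwise the problem is NP-hard, even when successful weights are given (Theorems 4.1 and 4.3).
- **Higher dimensions.** For every $d\ge2$, deletion is complete exactly when $-\mathcal L'$ is convex. In that case, weights can be rounded in polynomial time with no loss of test margin. Otherwise the problem is again NP-hard when successful weights are given (Theorems 3.1 and 3.2).
- **Sharp thresholds.** For Lipschitz losses, the one-dimensional criterion reduces to concavity of $x\mapsto\mathcal L(-\sqrt x)$. With bounded features, we also determine the exact learning rate at which hardness begins (Corollaries 4.1 and 4.2).

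**Table 1.** Examples of the classification. The softplus loss is $\tau\log(1+e^{(\beta-m)/\tau})$, with rational $\beta$ and $\tau>0$.

| Loss function | $d=1$ | $d\ge2$, successful weights given |
|---|---|---|
| Exponential; squared hinge | Linear time | Subset found in polynomial time |
| Logistic; hinge-like with $\beta>0$ | Linear time | NP-hard |
| Softplus, $\beta\ge-2\tau$ | Linear time | NP-hard |
| Softplus, $\beta<-2\tau$ | NP-hard | NP-hard |
| $e^{-m}+\max\{0,1-m\}$ | NP-hard | NP-hard |

### 1.1 Related Works

The closest work is [3]. Its results for fixed losses cover the linear and hinge-like losses, and it does not consider weights. We borrow its plan of encoding Subset Sum in the first samples and testing the sum with the last ones. Its reductions use the fact that an activated hinge update is a translation. For a general loss, both the encoding and the test need different constructions.

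Moitra and Rohatgi [8] studied fractional deletion for the exact least-squares estimator, and noted that some optimal weight vector has at most $d+1$ fractional entries. In optimal control, sum-up rounding turns fractional controls into binary ones, with an error that depends on the time step [10]. Our rounding loses nothing at any learning rate. It uses repeated Carathéodory reduction, as in the recombination method of Litterer and Lyons [7].

Wu and He [12] optimize switched *linear* systems by retaining the extreme reachable states. Our one-dimensional algorithm uses this idea, and we determine when it remains correct for the nonlinear updates of SGD. Choosing the *order* of updates has been studied for univariate functions [5] and for unlearning requests [11]. Here the order is fixed. Concavity after a square-root substitution is familiar from half-quadratic regularization [2]. To our knowledge, neither of our two classifications was known.

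## 2 Preliminaries and Problem Definition

**Linear classifiers and training data.** The classifier with parameter $\mathbf w\in\mathbb R^d$ predicts $1$ on $\mathbf x$ if $\mathbf w^\top\mathbf x\ge0$, and $-1$ otherwise. The training data is an ordered list of samples $(\mathbf x_i,y_i)$ with $y_i\in\{-1,1\}$. Training depends only on $\mathbf z_i=y_i\mathbf x_i$, which we also call a sample. We assume $\mathbf x_{\rm test}\ne\mathbf 0$.

**Loss functions and learning rates.** Fix a convex nonincreasing loss $\mathcal L:\mathbb R\to\mathbb R$ and a rational learning rate $\eta>0$. Define
$$\varphi(u)=-\eta\,\mathcal L'(-u),$$
using any fixed subgradient at a kink. The function $\varphi$ is nonnegative and nondecreasing. We call the loss *regular* if the following hold.

1. $\mathcal L$ is differentiable at $0$ and $\mathcal L'(0)<0$. For convex losses, this is classification calibration [1].
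2. Finitely many rational *breakpoints* divide $\mathbb R$ into open intervals. On each, $\varphi$ extends to a $C^2$ function on the closure. On every fixed bounded set, this extension can be evaluated to $k$ bits in time polynomial in $k$.

All losses below are regular. In particular, $\varphi(0)>0$ and $\varphi$ is Lipschitz near $0$.

We set $\varphi'(u)=+\infty$ where $\varphi$ jumps, and ignore the other breakpoints in statements about $\varphi'$. With this convention, $\varphi$ is convex on an open interval exactly when $\varphi'$ is nondecreasing there.

**Stochastic gradient descent with weights.** Given $\mathbf s\in[0,1]^n$, one epoch from $\mathbf w_0$ computes
$$\mathbf w_i=\mathbf w_{i-1}+s_i\,\varphi(-\mathbf z_i^\top\mathbf w_{i-1})\,\mathbf z_i,\qquad i=1,\dots,n.$$
Write $\mathbf w(\mathbf s)=\mathbf w_n$. We identify a subset $S$ of the samples with its indicator vector. A weight vector or subset *succeeds* if the resulting classifier predicts $y_{\rm test}$ on $\mathbf x_{\rm test}$.

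**Problem definition.** The loss, learning rate and dimension are fixed.

> **Debuggable-Lin**
>
> **Input:** Ordered training data, an initial parameter $\mathbf w_0$, and a test instance, all rational.
>
> **Output:** "Yes" if some subset succeeds; "No" otherwise.

Deletion is *complete* in dimension $d$ if every instance with a successful weight vector has a successful subset.

**Model of computation.** Our running times count arithmetic operations, comparisons and evaluations of $\varphi$. Our reductions run in polynomial time on a Turing machine. In the instances they produce, either some subset has test margin at least $2^{-\mathrm{poly}}$, or every subset has test margin at most $-2^{-\mathrm{poly}}$. The hardness therefore does not come from ties or from comparing real numbers exactly.

## 3 Results for Two or More Dimensions

### 3.1 The Easy Case

The first theorem holds in every dimension. It applies, for example, to $e^{-m}$ and $\max\{0,1-m\}^2$.

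**Theorem 3.1.** *Suppose $\varphi$ is convex. For every $\mathbf s\in[0,1]^n$ there are subsets $S_1,\dots,S_k$, with $k\le d+1$, and convex coefficients $\mu_j$ such that*
$$\mathbf w(\mathbf s)=\sum_{j=1}^k\mu_j\,\mathbf w(S_j).$$
*They can be found in $n\cdot\mathrm{poly}(d)$ operations. For each test instance, some $S_j$ gives at least the test margin of $\mathbf s$. In particular, deletion is complete.*

*Proof.* We maintain such a representation for each prefix of the data, starting with the single point $\mathbf w_0$. Suppose $\mathbf w_{i-1}=\sum_j\mu_j\mathbf w^j$, where each $\mathbf w^j$ is trained on a subset of the first $i-1$ samples. By Jensen's inequality,
$$g:=\sum_j\mu_j\,\varphi(-\mathbf z_i^\top\mathbf w^j)\ \ge\ \varphi(-\mathbf z_i^\top\mathbf w_{i-1})\ \ge\ 0 .$$
Hence there is $\pi\in[0,s_i]$ with $\pi g=s_i\,\varphi(-\mathbf z_i^\top\mathbf w_{i-1})$.

Replace each subset by two subsets. One deletes sample $i$ and has coefficient $(1-\pi)\mu_j$. The other keeps it and has coefficient $\pi\mu_j$. The new average is
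$$\mathbf w_{i-1}+\pi g\,\mathbf z_i=\mathbf w_i .$$

There are now at most $2d+2$ points. While more than $d+1$ remain, find an affine dependence by Gaussian elimination, and move the coefficients along it until one vanishes. This preserves the average and completes the induction.

The last two claims follow because the test margin is linear in $\mathbf w$. ∎

### 3.2 The Hard Case

**Theorem 3.2.** *Suppose $\varphi$ is not convex and $d\ge2$. Then deletion is not complete, and Debuggable-Lin is NP-hard even when a successful weight vector is given.*

All our reductions start from the following standard NP-hard problem.

> **Subset Sum**
>
> **Input:** Positive integers $a_1,\dots,a_n$ and $t$, with $t<A:=\sum_i a_i$.
>
> **Output:** "Yes" if some of the $a_i$ sum to $t$; "No" otherwise.

Put
$$D(\mathbf s)=\sum_{i=1}^n s_ia_i-t,\qquad \delta=(MA)^{-8},$$
where $M$ is a sufficiently large integer depending only on $\varphi$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly over the instance and the weights.

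We use two lemmas, proved in Appendix A. The first turns a failure of convexity into a sharp local minimum.

**Lemma 3.1.** *Let $p<q$ satisfy $\varphi'(p)>\varphi'(q)$, and let $I$ be a nonempty open subinterval of $(\varphi'(q),\varphi'(p))$. There are $c\in I$ with $\sqrt c$ rational, a point $u^*\in[p,q)$, and positive rationals $\alpha,C,\rho$ such that*
$$P(u)=cu-\varphi(u),\qquad P^*=P(u^*+)$$
*satisfy*
$$P(u^*+x)\ge P^*+\alpha x^2\quad(|x|\le\rho),\qquad P(u^*+x)\le P^*+Cx\quad(0<x\le\rho).$$
*Both $u^*$ and $P^*$ can be computed to $k$ bits in time polynomial in $k$.*

The second lemma says that very small samples add up almost exactly.

**Lemma 3.2.** *Fix a rational vector $\mathbf e$. Given a Subset Sum instance and approximations to a point $\mathbf w^\circ$ in a fixed bounded set, one can compute in polynomial time a rational $\mathbf w_0$ and $n$ rational samples of norm $o(1)$ such that, for all $\mathbf s\in[0,1]^n$,*
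$$\mathbf w_n=\mathbf w^\circ+\bigl(\delta D(\mathbf s)+\delta^{5/2}\bigr)\mathbf e+o(\delta^{5/2}).$$

We call these the *item samples*. They will be followed by a *pivot sample* $\mathbf z$ with $-\mathbf z^\top\mathbf w^\circ=u^*$ and $-\mathbf z^\top\mathbf e=1$. Then
$$u:=-\mathbf z^\top\mathbf w_n=u^*+\delta D+(1+o(1))\,\delta^{5/2}.$$
In particular $u=u^*+o(1)$, and Lemma 3.1 gives
$$
\begin{aligned}
D=0&\ \Longrightarrow\ P(u)=P^*+o(\delta^2),\\
|D|\ge1&\ \Longrightarrow\ P(u)\ge P^*+\alpha\delta^2/2 .
\end{aligned}\tag{1}
$$

*Proof of Theorem 3.2.* By padding with zeros, it suffices to treat $d=2$. Since $\varphi$ is not convex, Lemma 3.1 applies to some $p<q$.

**The reduction.** Apply Lemma 3.2 with
$$\mathbf e=(1,\ c-1),\qquad \mathbf w^\circ=\bigl(u^*,\ \varphi(u^*+)-u^*-\alpha\delta^2/4\bigr).$$
Append the pivot $\mathbf z=(-1,0)$. Set $\mathbf x_{\rm test}=(-1,-1)$ and $y_{\rm test}=1$.

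After the items, the first coordinate of the parameter is $u$, and its two coordinates sum to $cu-P^*-\alpha\delta^2/4+o(\delta^2)$. Keeping the pivot adds $\varphi(u)\ge0$ to the test margin, which becomes
$$\alpha\delta^2/4-\bigl(P(u)-P^*\bigr)+o(\delta^2).\tag{2}$$

**If.** Suppose some items sum to $t$. Keep these items and the pivot. By (1) and (2), the margin is at least $\alpha\delta^2/8$.

**Only if.** Suppose the kept items do not sum to $t$. Then $|D|\ge1$, so the margin is at most $-\alpha\delta^2/8$ if the pivot is kept. Deleting the pivot cannot increase it.

**The weights.** Give every item weight $t/A$, and give the pivot weight $1$. Then $D=0$, so these weights succeed for every Subset Sum instance. Any no-instance therefore shows that deletion is not complete. ∎

## 4 Results for One Dimension

Let $\sigma$ be the sign of $y_{\rm test}x_{\rm test}$. We describe the model by its *deficit* $v=-\sigma w$, and a sample by $z=\sigma yx$. Keeping the sample applies the map
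$$F_z(v)=v-z\,\varphi(zv).$$
A sample is *good* if $z>0$, in which case $F_z(v)\le v$. It is *bad* if $z<0$, in which case $F_z(v)\ge v$. For $z\ne0$,
$$F_z(v)=z\,P(zv),\qquad\text{where } P(u)=cu-\varphi(u)\text{ and } c=z^{-2}.\tag{3}$$
The prediction is wrong exactly when the final deficit lies in $U$, where $U=(0,\infty)$ if $y_{\rm test}=1$ and $U=[0,\infty)$ otherwise.

For $u>0$, put $h(u)=\varphi(u)/u$. Our first condition concerns the loss at negative margins.

> **(C1)** $\varphi$ is continuous on $(0,\infty)$, and there is $r\in(0,\infty]$ such that $h$ is nonincreasing on $(0,r)$ and $\varphi$ is convex on $(r,\infty)$.

Under (C1), the limit $h(\infty)\in[0,\infty]$ exists. Define
$$K=\inf\{u\varphi(u):u>0,\ h(u)<h(\infty)\},\qquad\inf\emptyset=\infty .$$
The second condition concerns positive margins.

> **(C2)** Either $K=\infty$, or $\max\{\varphi'(u),\,K/u^2\}$ is nondecreasing on $(-\infty,0)$.

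Neither condition depends on $\eta$. Both hold if $h$ is nonincreasing, with $r=K=\infty$. Both also hold if $\varphi$ is convex, with any sufficiently small $r$.

### 4.1 The Easy Case

We begin with the consequence of (C1) that drives the algorithm.

**Lemma 4.1.** *Assume (C1). Let $c>0$, $a\ge0$ and $P(u)=cu-\varphi(u)$. Let $J$ be either $\{u\ge0:P(u)>a\}$ or $\{u\ge0:P(u)\ge a\}$. Then $J$ is an interval. If $J$ is nonempty and bounded, then $J$ meets $[r,\infty)$, $c<h(\infty)$, and $cu^2\ge K$ for all $u\in J$.*

*Proof.* Since $P(0)<0$, we have $0\notin J$. Up to $r$, the function $P(u)=u(c-h(u))$ is nondecreasing from any point at which it is nonnegative. If $r=\infty$, it follows that $J$ is empty or a ray.

Suppose $r<\infty$. Then $J\cap(0,r]$ is empty or an interval containing $r$. On $[r,\infty)$, the function $P$ is concave, so $J\cap[r,\infty)$ is an interval. Thus $J$ is an interval, and it meets $[r,\infty)$ if it is nonempty.

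If $J$ is also bounded, then $P$ decreases somewhere on $[r,\infty)$. Concavity gives $c-h(\infty)=\lim_{u\to\infty}P(u)/u<0$. Every $u\in J$ therefore satisfies $h(u)\le c<h(\infty)$, and so $cu^2\ge u\varphi(u)\ge K$. ∎

> **Algorithm 1: Two Extremes**
>
> **Input:** Initial deficit $v_0$ and samples $z_1,\dots,z_n$.
>
> 1. Set $v^-\leftarrow v_0$ and $v^+\leftarrow v_0$.
> 2. For $i=1,\dots,n$, let $X=\{v^-,v^+,F_{z_i}(v^-),F_{z_i}(v^+)\}$, and set $v^-\leftarrow\min X$, $v^+\leftarrow\max X$.
> 3. Return "Yes" if and only if $v^-\notin U$.

**Theorem 4.1.** *If $d=1$ and (C1) and (C2) hold, then deletion is complete, and Algorithm 1 solves Debuggable-Lin in linear time.*

*Proof.* Let $U_i$ be the set of deficits from which every subset of $z_{i+1},\dots,z_n$ fails. Then
$$U_n=U,\qquad U_{i-1}=U_i\cap F_{z_i}^{-1}(U_i).$$
We prove by backward induction that *each $U_i$ is an interval, and is contained in $[\sqrt K,\infty)$ if it is bounded*. This holds for $U_n$. For the induction step, we may assume that $U_i\neq\emptyset$ and $z=z_i\ne0$.

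(a) Suppose $z>0$, and let $a=\inf U_i\ge0$. Since $F_z(v)\le v$, a point $v\in U_i$ lies in $U_{i-1}$ exactly when $F_z(v)>a$, with equality allowed if $a\in U_i$. By (3) and Lemma 4.1, this inequality defines an interval of $v\ge0$. If that interval is bounded, its points satisfy $v^2=c(zv)^2\ge K$. Its intersection with $U_i$ therefore has the claimed form.

(b) Suppose $z<0$. Since $F_z(v)\ge v$, we have $U_{i-1}=U_i$ if $U_i$ is unbounded. Otherwise $K<\infty$ and $U_i\subseteq[\sqrt K,\infty)$, and $U_{i-1}$ is the intersection of $U_i$ with a sublevel set of $F_z$.

By (C2), $\varphi$ has no jumps on $(-\infty,0)$, so $F_z$ is continuous on $[0,\infty)$. For $v>\sqrt K$ and $u=zv$, we have $K/u^2<z^{-2}$. Hence
$$F_z'(v)=1-z^2\varphi'(u)>0\iff\max\{\varphi'(u),K/u^2\}<z^{-2}.$$
As $v$ increases, $u$ decreases, so by (C2) this inequality persists once it holds. Thus $F_z$ is first nonincreasing and then increasing on $[\sqrt K,\infty)$, where either part may be empty. Its sublevel sets there are intervals. This completes the induction.

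Because $U_i$ is an interval, step $i$ of the algorithm satisfies
$$\{v^-,v^+\}\subseteq U_{i-1}\iff X\subseteq U_i\iff\{\min X,\max X\}\subseteq U_i .$$
So the algorithm answers "No" exactly when $v_0\in U_0$. When it answers "Yes", back pointers recover a successful subset.

Finally, if $v\in U_{i-1}$, then the weighted update $(1-s_i)v+s_iF_{z_i}(v)$ lies in the interval $U_i$. Hence if all subsets fail, all weight vectors fail. ∎

Keeping only the good samples is not enough in general. Take the exponential loss, $\eta=1$, $v_0=17/4$, and the samples $-1/4$ and $1/2$ in that order. The good sample alone leaves a deficit of about $0.064$. Keeping both gives about $-0.035$, because the bad sample enlarges the next gradient.

For the following class of losses, the rule behind GTA is correct, even over several epochs.

**Theorem 4.2.** *Suppose $d=1$ and $h$ is nonincreasing. For any prescribed number of epochs and any training orders, if some subset succeeds, then the set of all good samples succeeds.*

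*Proof.* For $z>0$ we have $F_z(0)<0$, and $F_z(v)=v\,(1-z^2h(zv))$ for $v>0$. Therefore
$$0\le v\le v'\ \text{ and }\ F_z(v)\ge0\quad\Longrightarrow\quad F_z(v)\le F_z(v').\tag{4}$$
Suppose the run on the good samples fails. Its deficits never increase, so they are all nonnegative. We show by induction that its deficit $v$ is always at most the deficit $v'$ of the run on any other subset.

At a sample with $z\le0$, the value $v$ is unchanged and $v'$ does not decrease. At a good sample, (4) gives $F_z(v)\le F_z(v')\le v'$, which covers both keeping and deleting it. Hence the other run fails too. ∎

### 4.2 The Hard Case

**Theorem 4.3.** *If $d=1$ and (C1) or (C2) fails, then deletion is not complete, and Debuggable-Lin is NP-hard even when a successful weight vector is given.*

In Theorem 3.2, a second coordinate placed the decision boundary next to the local extremum. Here further samples must do that job, and the debugger is free to delete them. We need three lemmas, proved in Appendix B.

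**Lemma 4.2.** *If (C1) fails, there are $0<p<q$ and a nonempty open interval $I\subseteq(\varphi'(q),\varphi'(p))$ such that $\sup_{[p,q]}h<c$ for all $c\in I$.*

The next lemma supplies *shift samples*, which carry a chosen deficit to a chosen destination.

**Lemma 4.3.** *Fix $R>0$ and a sufficiently large constant $N$. Given $\varepsilon>0$ and approximations to $a,b\in[-R,R]$, one can compute in time polynomial in $\log(1/\varepsilon)$ a rational $\zeta\in[-1,1]$ with $\zeta(a-b)\ge0$ such that the $N$-fold iterate $G=F_\zeta^N$ satisfies*
$$|G(a)-b|\le\varepsilon,\qquad G(v')-G(v)\ge\tfrac12(v'-v)\quad(-R\le v\le v'\le R).$$

The last lemma supplies a good sample that repairs large deficits but not moderate ones.

**Lemma 4.4.** *Assume (C1), and let $\sqrt K<v_1\le v_2$. There is a rational $z_0>0$ such that $\{v\ge0:F_{z_0}(v)>0\}$ is a bounded open interval containing $v_1$ and $v_2$. Its right endpoint $b$ is computable to $k$ bits in time polynomial in $k$. The function $F_{z_0}$ is negative on $(b,\infty)$, and both of its one-sided derivatives at $b$ are negative.*

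*Proof of Theorem 4.3.* In each case below, we apply Lemma 3.1 and choose a pivot $z=\pm c^{-1/2}$. We then use Lemma 3.2 with $w^\circ=-u^*/z$ and $e=-1/z$, and set $x_{\rm test}=y_{\rm test}=1$. Put
$$v^*=u^*/z,\qquad\theta=zP^*=v^*-z\varphi(u^*+),\qquad\gamma=|z|\alpha\delta^2/4 .$$
The deficit after the items is $v=v^*+o(1)$. By (1) and (3),
$$
\begin{aligned}
D=0&\ \Longrightarrow\ F_z(v)=\theta+o(\gamma),\\
|D|\ge1&\ \Longrightarrow\ \operatorname{sign}(z)\,\bigl(F_z(v)-\theta\bigr)\ge2\gamma .
\end{aligned}\tag{5}
$$

**Case 1: (C1) fails.** Take $p,q,I$ from Lemma 4.2, and let $z>0$. Since $u^*\in[p,q)$, we have $P^*=u^*(c-h(u^*+))>0$. Thus $0<\theta\le v^*$.

Apply Lemma 4.3 with $R=v^*+1$, $a=\theta+\gamma$, $b=0$ and $\varepsilon=\gamma/8$. The training data consists of the items, the pivot, and $N$ copies of $\zeta\ge0$, in this order.

*If.* Suppose $D=0$, and keep everything after the items. The final deficit is
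$$G(\theta+o(\gamma))\le\gamma/8-(\gamma-o(\gamma))/2\le-\gamma/4 .$$

*Only if.* Suppose $|D|\ge1$. Then $v\ge F_z(v)\ge\theta+2\gamma$. Whether or not the pivot is kept, the deficit before the shift samples lies in $[\theta+2\gamma,R]$. Keeping all $N$ copies leaves a deficit of at least $-\gamma/8+\gamma/2>\gamma/4$. Keeping fewer copies leaves at least as much, because an application of $F_\zeta$ never increases the deficit.

**Case 2: (C1) holds and (C2) fails.** Now $K<\infty$, and there are $p<q<0$ with
$$\max\{\varphi'(p),K/p^2\}>\max\{\varphi'(q),K/q^2\}.$$
Since $K/p^2\le K/q^2$, the left side equals $\varphi'(p)$. Let $I$ be the open interval between the two sides, and let $z<0$. Then $v^*>0$ and $(v^*)^2=c(u^*)^2>cq^2>K$. Hence $\sqrt K<v^*\le\theta$.

Take $z_0$ and $b$ from Lemma 4.4, with $v_1=v^*$ and $v_2=\theta$. Apply Lemma 4.3 with this $b$, and with $R=b+1$, $a=\theta-\gamma$ and $\varepsilon=\gamma/8$. The training data consists of the items, the pivot, $N$ copies of $\zeta\le0$, and finally $z_0$.

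*If.* Suppose $D=0$, and keep everything after the items. The deficit before $z_0$ is $G(\theta+o(\gamma))\ge b+\gamma/4$. By Lemma 4.4, the final deficit is at most $-\Omega(\gamma)$.

*Only if.* Suppose $|D|\ge1$. Then $v\le F_z(v)\le\theta-2\gamma$. The shift samples never decrease the deficit, and all $N$ together raise it to at most $b+\gamma/8-\gamma/2$. Whichever samples are kept, the deficit before $z_0$ therefore lies in
$$[\,v^*-o(1),\ b-\gamma/4\,].$$
By Lemma 4.4, $F_{z_0}\ge\Omega(\gamma)$ on this interval. The subset fails whether or not it contains $z_0$.

**The weights.** In both cases, the "If" argument uses only $D=0$. It therefore also applies when every item has weight $t/A$ and every other sample has weight $1$. These weights succeed on no-instances too, so deletion is not complete. ∎

The criterion is simpler for losses of subquadratic growth, which include all Lipschitz losses.

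**Corollary 4.1.** *Suppose $d=1$ and $h(u)\to0$ as $u\to\infty$. If $x\mapsto\mathcal L(-\sqrt x)$ is concave on $(0,\infty)$, then keeping the good samples solves Debuggable-Lin. Otherwise the problem is NP-hard. For the softplus loss, the first case holds exactly when $\beta\ge-2\tau$.*

*Proof.* A nondecreasing convex function of sublinear growth is constant. Thus (C1) holds exactly when $h$ is nonincreasing, and then (C2) holds as well. The derivative of $\mathcal L(-\sqrt x)$ is $h(\sqrt x)/(2\eta)$, so Theorems 4.2 and 4.3 give the dichotomy.

For softplus, $\varphi(u)=\eta/(1+e^{-(u+\beta)/\tau})$. With $x=u/\tau$, the condition $u\varphi'(u)\le\varphi(u)$ becomes $(x-1)e^{-x}\le e^{\beta/\tau}$. The left side has maximum $e^{-2}$, attained at $x=2$. ∎

When the features are bounded, the learning rate matters too. The following is proved in Appendix B.

**Corollary 4.2.** *Suppose $d=1$, $h(u)\to0$ as $u\to\infty$, and all features lie in $[-1,1]$. Let*
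$$\kappa=\sup\{\mathcal L''(m):m<0,\ |m|\,\mathcal L''(m)>|\mathcal L'(m)|\},$$
*where $\mathcal L''=+\infty$ at kinks and $\sup\emptyset=0$. Then Debuggable-Lin takes linear time if $\eta\kappa\le1$, and is NP-hard if $\eta\kappa>1$.*

**Remarks.** In every reduction, the full training set misclassifies the test instance, since it has $D=A-t\ge1$.

The last loss in Table 1 satisfies (C1) with $K=0$, but its kink at $m=1$ violates (C2). A sum of two easy losses can therefore be hard.

Hinge-like losses with $\beta\le0$ are not calibrated, so they lie outside our theorems. The results of [3] for them agree with the criterion of Corollary 4.1, and their threshold $\beta=0$ is the limit of the softplus threshold as $\tau\to0$.

## 5 Discussion and Conclusion

For every regular loss and every dimension, there are two possibilities. Either successful weights can always be converted efficiently into a successful subset, or deciding whether such a subset exists remains NP-hard when the weights are known. In dimension one, the same boundary separates linear time from NP-hardness. This answers Problems 1.1 and 1.2.

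The boundary separates losses that are often treated alike. With the exponential or squared hinge loss, a debugger can search over continuous weights and round afterwards without losing margin. With the logistic or hinge loss, this guarantee already fails in two dimensions.

Our results have three limits. First, except for Theorem 4.2, they concern one epoch. Over several epochs, the same deletion must be used in every pass, and the rounding argument no longer applies. Second, as in [3, Section 4], the reductions choose the order and the initialization, and they prove weak NP-hardness. Third, for $d\ge2$, Theorem 3.1 rounds successful weights but does not find them. Natural next steps are to classify the losses for two epochs, and to impose a budget on the number of deleted samples.

## A Detailed Proofs for Section 3

We use the following form of bisection. Suppose a Lipschitz function can be evaluated in polynomial time, and its values at the ends of a bounded interval bracket a target. Evaluate the midpoint with error at most $\varepsilon/4$. Stop if the result is within $\varepsilon/2$ of the target. Otherwise, we know which half still brackets the target. After $O(\log(1/\varepsilon))$ steps, this finds a rational point whose value is within $\varepsilon$ of the target.

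Rational constants that depend only on $\varphi$ are built into the reductions. We write $\varphi_0=\varphi(0)>0$.

### A.1 Proof of Lemma 3.1

Let $E$ consist of the one-sided derivatives of the smooth pieces at the breakpoints in $[p,q]$, together with the values of $\varphi'$ at the points of $[p,q]$ where $\varphi''=0$. On each closed piece, $\varphi'$ is $C^1$. By Sard's theorem, the critical values of a $C^1$ function of one variable have measure zero. Hence $E$ is compact and has measure zero, and $I\setminus E$ is a nonempty open subset of $(0,\infty)$. Choose $c$ in it with $\sqrt c$ rational.

The function $P$ jumps only downward, so $u\mapsto P(u+)$ is lower semicontinuous. Let $u^*$ minimize it on $[p,q]$. Since $P'(q)>0$, we have $u^*\ne q$. Moreover, $u^*=p$ is possible only if $\varphi$ jumps at $p$, since otherwise $P'(p)<0$.

(a) Suppose $u^*$ is not a breakpoint. Then it is an interior minimum, so $\varphi'(u^*)=c$. Since $c\notin E$, we get $P''(u^*)>0$. Both estimates follow from Taylor's theorem. The point $u^*$ is a simple zero of $P'$, which can be evaluated by difference quotients. Bisection on a fixed small interval therefore computes $u^*$.

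(b) Suppose $u^*$ is a breakpoint, and hence rational. The derivative of the piece of $P$ to its right is nonnegative by minimality and nonzero because $c\notin E$. On the left, either $P$ has a downward jump, or $u^*>p$ and the left derivative is negative for the same reasons. Also $P(u^*)\ge P^*$. Both estimates follow for small $\rho$.

In either case, $P^*$ is obtained by evaluating the appropriate piece at $u^*$. ∎

### A.2 Proof of Lemma 3.2

On a fixed neighborhood of $0$, the function $\varphi$ is Lipschitz and takes values in $[\varphi_0/2,2\varphi_0]$. For large $M$, the function
$$f(\zeta)=\zeta\,\varphi(-\zeta\,\mathbf e^\top\mathbf w^\circ)$$
therefore satisfies $f(0)=0$ and $f(2\delta a_i/\varphi_0)\ge\delta a_i$. By bisection, find a rational $\zeta_i=O(\delta a_i)$ with $|f(\zeta_i)-\delta a_i|\le\delta^3$. Let $\mathbf z_i=\zeta_i\mathbf e$. Choose a rational $\mathbf w_0$ within $\delta^3$ of $\mathbf w^\circ+(\delta^{5/2}-\delta t)\mathbf e$.

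While the iterate is within distance $1$ of $\mathbf w^\circ$, step $i$ has length $O(\delta a_i)$. By induction, all iterates are within $O(\delta A)$ of $\mathbf w^\circ$. The Lipschitz bound then gives
$$\bigl|\zeta_i\,\varphi(-\zeta_i\mathbf e^\top\mathbf w_{i-1})-f(\zeta_i)\bigr|=O(\zeta_i^2\,\delta A)=O(\delta^3a_i^2A).$$
Thus step $i$ equals $s_i\delta a_i\mathbf e+O(\delta^3a_i^2A)$, and the total error is $O(\delta^3A^3)$. Since $A^3\delta^{1/2}\le M^{-4}$, this is $o(\delta^{5/2})$. All the numbers constructed need only $O(\log(1/\delta))$ bits. ∎

## B Detailed Proofs for Section 4

### B.1 Proof of Lemma 4.2

(a) Suppose $\varphi$ jumps at some $p>0$. Take any non-breakpoint $q>p$. Since $\varphi'(p)=+\infty$ and $h\le\varphi(q)/p$ on $[p,q]$, all sufficiently large $c$ work.

In the remaining cases, $h$ is continuous on $(0,\infty)$.

(b) Suppose there are $u_1<u_2<u_3$ with $h(u_2)>\max\{h(u_1),h(u_3)\}$. We may assume that $u_2$ maximizes $h$ on $[u_1,u_3]$. Put $\bar h=h(u_2)$. The function $\bar hu-\varphi(u)$ is positive at $u_1$ and $u_3$, and zero at $u_2$. Hence there are non-breakpoints $p\in(u_1,u_2)$ and $q\in(u_2,u_3)$ with $\varphi'(p)>\bar h>\varphi'(q)$. Take $I=(\bar h,\varphi'(p))$.

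(c) Otherwise $h$ is quasiconvex. Since $h(0+)=\infty$, there is $r\in(0,\infty]$ such that $h$ is nonincreasing on $(0,r)$ and nondecreasing on $(r,\infty)$. As (C1) fails, $r$ is finite and $\varphi$ is not convex on $(r,\infty)$. Choose $r<p<q$ with $\varphi'(p)>\varphi'(q)$. Then
$$\varphi'(q)=h(q)+qh'(q)\ge h(q)=\max_{[p,q]}h ,$$
so $I=(\varphi'(q),\varphi'(p))$ works. ∎

### B.2 Proof of Lemma 4.3

Choose $\rho,\ell>0$ such that on $[-\rho,\rho]$, the function $\varphi$ is $\ell$-Lipschitz with values in $[\varphi_0/2,2\varphi_0]$. Put $\zeta_0=4R/(N\varphi_0)$. For large $N$,
$$\zeta_0\le1,\qquad9R\zeta_0\le\rho,\qquad N\ell\zeta_0^2\le\tfrac12 .$$

Let $|\zeta|\le\zeta_0$. On $[-9R,9R]$, one step moves the deficit by at most $8R/N$. So $N$ steps starting in $[-R,R]$ stay in $[-9R,9R]$. On that interval, the difference quotients of $F_\zeta$ lie in $[1-\ell\zeta_0^2,1]$. The difference quotients of $G$ on $[-R,R]$ therefore lie in $[1/2,1]$.

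For $\zeta=0$, we have $G(a)=a$. For $\zeta=\pm\zeta_0$, each step moves the deficit by at least $2R/N$. Hence $G(a)\le-R$ when $\zeta=\zeta_0$, and $G(a)\ge R$ when $\zeta=-\zeta_0$. Since $G(a)$ is Lipschitz in $\zeta$, bisection between $0$ and the appropriate endpoint finds the required $\zeta$. ∎

### B.3 Proof of Lemma 4.4

We first note that $h(u)<h(\infty)$ implies $h(u')<h(\infty)$ for all $u'>u$. This is trivial if $h(\infty)=\infty$. Otherwise, apply Lemma 4.1 with $c=h(\infty)$ and $a=0$. The set $\{u>0:h(u)<c\}$ is a nonempty interval, and the lemma shows that it cannot be bounded.

Let $v>\sqrt K$. By the definition of $K$, there is $u$ with $h(u)<h(\infty)$ and $u\varphi(u)<v^2$. By continuity, some $u'>u$ satisfies $u'\varphi(u')=v^2$. The number $z(v)=u'/v$ then satisfies
$$F_{z(v)}(v)=0,\qquad z(v)^{-2}=h(u')<h(\infty).$$
Moreover, $F_z(v)$ is strictly decreasing in $z>0$. So a rational $z_0$ slightly below $\min\{z(v_1),z(v_2)\}$ satisfies
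$$F_{z_0}(v_1)>0,\qquad F_{z_0}(v_2)>0,\qquad z_0^{-2}<h(\infty).$$

The set $\{v\ge0:F_{z_0}(v)>0\}$ is an interval by Lemma 4.1, and it is open because $F_{z_0}$ is continuous and negative at $0$. It is bounded because $F_{z_0}(v)/v\to1-z_0^2h(\infty)<0$.

By Lemma 4.1 again, its right endpoint satisfies $z_0b>r$. Thus $F_{z_0}$ is concave on $(b-\varepsilon,\infty)$ for some $\varepsilon>0$. It is positive just left of $b$ and zero at $b$. Its one-sided derivatives at $b$ are therefore negative, and it is negative beyond $b$. Bisection computes $b$. ∎

### B.4 Proof of Corollary 4.2

In terms of $\varphi$,
$$\eta\kappa=\sup\{\varphi'(u):u>0,\ \varphi'(u)>h(u)\}.$$

(a) Suppose $\eta\kappa\le1$. Then $\varphi$ is continuous on $[0,\infty)$, and $\varphi'\le\max\{1,h\}$ on $(0,\infty)$. For $c\ge1$, the function $P_c(u)=cu-\varphi(u)$ has nonnegative derivative wherever it is positive. It is therefore nondecreasing from any point at which it is positive. The same holds from a point at which it is zero, as we see by applying this fact to $c'>c$ and letting $c'\downarrow c$.

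By (3), property (4) holds for all $z\in(0,1]$. The proof of Theorem 4.2 now shows that it suffices to keep the good samples.

(b) Suppose $\eta\kappa>1$. We use Case 1 of Theorem 4.3. The item and shift samples already lie in $[-1,1]$. For the pivot, it suffices to obtain the conclusion of Lemma 4.2 with $I\subseteq(1,\infty)$. If $\varphi$ jumps on $(0,\infty)$, case (a) of that lemma does so.

Otherwise, choose $p_0>0$ with $\varphi'(p_0)>\max\{1,h(p_0)\}$. Let $\bar h=\max_{u\ge p_0}h(u)$, which exists because $h\to0$. We claim that some $p\ge p_0$ has $\varphi'(p)>\max\{1,\bar h\}$. If $\bar h<\varphi'(p_0)$, take $p=p_0$. If not, then $\bar h>1$, and $\bar hu-\varphi(u)$ is positive at $p_0$ and zero at a later point. Its derivative is negative at some $p$ between them, which proves the claim.

Since $h\to0$, there is $q>p$ with $\varphi'(q)<1$. The interval $I=(\max\{1,\bar h\},\varphi'(p))$ has the required properties. ∎
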